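# Generalization of Curriculum Training in Diffusion Models: A Refutation and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Anonymous (2026) compares two ways of training a two-layer ReLU denoiser on sparse data with a coarse and a fine scale. It asserts that a joint curriculum on noise level and model sparsity matches standard training at high noise and beats it by a polynomial factor at low noise. We do not give a simpler proof of this theorem at full strength, because it is false as stated. Read at each noise level, its two parts contradict each other. Read as an average over noise levels, it violates a Bayes-risk bound for admissible parameters. Tuning its constants does not help: with small steps, the prescribed training ends with error of constant order. We then prove all the claimed rates, at every noise level, for a modified protocol. This protocol takes its first layer from the data, trains its output layer by SGD, and keeps the sparsity mask when denoising high noise. All proofs are elementary and self-contained.

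## 1. Introduction

A diffusion model uses one network for denoising problems at many noise levels. These problems can interfere with one another (Go et al., 2023), and presenting them from high noise to low noise helps in practice (Kim et al., 2025).

Anonymous (2026), hereafter *the source paper*, offers an explanation in a model with coarse features of amplitude $\Theta(1)$ and fine features of amplitude $\Theta(d^{-c_0})$, where $0<c_0<1$. Four theorems on neuron alignment lead to its main result, Theorem 5. That result assigns low-noise error $O(d^{-2})$ to the curriculum and $\Theta(d^{-2c_0})$ to standard training. Its proof follows individual neurons through several phases and spans eight appendices. An attempt to shorten it raises two questions:

- **Validity:** Does the theorem hold for the stated network and algorithm?
- **Mechanism:** Can its rates be proved without following individual neurons?

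The contributions of this paper are the following.

1. **Counterexamples that ignore the algorithm.** The theorem fails under both readings of its error measure, however the network is trained (Theorem 1).
2. **Failure of the prescribed training.** With small steps and the source paper's bias rule, the final network is asymptotically no better than the zero function, for every choice of constants. Capping the biases also fails when $c_0<0.45$ (Theorem 2).
3. **A corrected theorem with a short proof.** A modified protocol attains every claimed rate with the same data model, loss, noise schedule and order of training time (Theorem 3). Since the algorithm differs, this result replaces the original and does not prove it.

### 1.1. Related Works

**Feature Learning under Sparse Coding.** The source paper builds on Allen-Zhu & Li (2022) and Wen & Li (2021), and takes its growing biases from the latter. We know of no other proof of its Theorem 5 and no earlier correction. We use no lemma from these papers.

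**Sparse Estimation and Shallow Denoisers.** Theorem 1(ii) is the standard two-point bound for sparse Gaussian means. The same threshold appears for Hamming loss in Butucea et al. (2018). Our comparison network is a sum of ramps along data directions, a form that Zeno et al. (2023) derive for minimum-norm denoisers. Lemma 3 combines Gaussian integration by parts (Stein, 1981) with the fact that the odd part of a bias-free ReLU is linear (see Hajjar & Chizat, 2022). Initializing a dictionary from samples is an old practice (Aharon et al., 2006), and our SGD recursion is the usual strongly convex one (Bach & Moulines, 2011).

**Dependence on the Noise Level.** Our test-time mask is a simple case of using different experts for different noise ranges (Balaji et al., 2022). General denoisers can instead infer the noise level from their input (Kadkhodaie et al., 2026). Theorem 1(iii) shows that networks aligned with the dictionary cannot serve both ranges in this way.

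## 2. Diffusion Model

A clean sample $x_0\in\mathbb R^{d_1}$ is observed as $x_\tau=x_0+\tau\epsilon$, where $\epsilon\sim\mathcal N(0,\mathrm{Id})$. The error of a denoiser $g$ at noise level $\tau$ is

$$\mathcal L(g;\tau)=\mathbb E\|g(x_\tau)-x_0\|^2 .$$

For an interval $I$, let $\mathcal L(g;I)$ be its average over $\tau\sim\mathrm{Unif}(I)$. Training is SGD on $\frac12\|g(x_\tau)-x_0\|^2$ with step size $\eta$ and batch size $B$.

## 3. Joint Denoising-Sparsity Scheduling

Put $I_{\rm lo}=[\tau_{\min},\tau_1]$, $I_{\rm hi}=(\tau_1,\tau_{\max}]$ and $I_{\rm all}=I_{\rm lo}\cup I_{\rm hi}$.

**Joint scheduling** produces $g_{\rm joint}$ in two stages. Stage I takes $T_1$ steps with $\tau\sim\mathrm{Unif}(I_{\rm hi})$ and updates only a subset $S_1$ of the neurons. Stage II takes $T_2$ steps with $\tau\sim\mathrm{Unif}(I_{\rm lo})$ and updates all neurons.

**Standard training** produces $g_{\rm std}$ by updating all neurons for $T=T_1+T_2$ steps with $\tau\sim\mathrm{Unif}(I_{\rm all})$.

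## 4. Main Theoretical Results

### 4.1. Key Theoretical Insights

**(I) Fine features conflict with high noise.** A neuron that detects a fine feature also responds to strong noise. Summed over $d$ features, these false responses outweigh the gain.

**(II) The bias rules miss the useful scale.** With small steps, the weights grow only polynomially. Uncapped biases overtake them and silence the network. Capped biases leave it too close to linear.

**(III) The separation is a fact about least squares.** Given two thresholds for each signed feature, regression on low noise recovers both scales. Regression on the full range shrinks the fine scale almost to zero.

### 4.2. Definitions and Assumptions

**Definition 1 (Network).** The denoiser is $g(x)=V^\top\sigma(Wx-b)=\sum_{i}v_i\,\sigma(\langle w_i,x\rangle-b_i)$, where $\sigma(t)=\max(t,0)$.

**Definition 2 (Data).** Let $u_1,\dots,u_{2d}\in\mathbb R^{d_1}$ be orthonormal, with $d_1=\mathrm{poly}(d)$. Set $a_j=\alpha_1=\Theta(1)$ for $j\le d$ (coarse) and $a_j=\alpha_2=\Theta(d^{-c_0})$ for $j>d$ (fine). Then

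$$x_0=\sum_{j=1}^{2d}a_jz_ju_j=x^{(1)}+x^{(2)},$$

where $x^{(1)}$ and $x^{(2)}$ are the coarse and fine parts. The $z_j$ are independent. Each equals $+1$ or $-1$ with probability $p/2$ apiece and is $0$ otherwise, where $p=C_z/d$.

This is the source paper's model, with the independent symmetric signs used in its Appendix J.3. We also keep its parameter condition and name three of the constants.

**Condition 1.** The width is $m=d^{1.1}$, and $|S_1|=O(d^{1.01})$. For constants $K,\kappa,\bar\kappa>0$,

$$\eta T_1=\Theta(d\log d),\qquad \eta T_2=Kd^{1+2c_0}\log d,$$

$$\tau_{\min}=\Theta(1/d_1),\qquad \tau_1=\frac{\kappa\alpha_2}{\sqrt{\log d}},\qquad \tau_{\max}=\frac{\bar\kappa\alpha_1}{\sqrt{\log d}}.$$

**Original Training Setup.** Both layers start with independent $\mathcal N(0,\sigma_0^2)$ entries, and both are trained. The biases are nonnegative and set by hand. We consider two rules.

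- *Uncapped.* Every bias is at least $1/\mathrm{poly}(d)$ at time $T_1$ and is multiplied by $1+\eta/d$ at each later step. This is the rule in equations (163) and (195) of the source paper.
- *Capped.* The biases are arbitrary but never exceed $\mathrm{polylog}(d)/\sqrt d$. This is the level at which Wen & Li (2021) stop their growth.

**Modified Training Setup.** The corrected theorem makes three changes. They use the amplitudes $\alpha_1,\alpha_2$, but no knowledge of the vectors $u_j$.

1. Draw $m$ clean samples and keep the distinct ones of norm $\alpha_1$ or $\alpha_2$. For each kept sample $x$ and each $\ell\in\{1,2\}$, create a neuron with $w=\sqrt{\log d}\,x/\|x\|$ and $b=\sqrt{\log d}\,\ell\|x\|/3$. These parameters stay fixed. The set $S_1$ consists of the neurons made from samples of norm $\alpha_1$.
2. Start from $V=0$ and train $V$ with fresh samples at each step.
3. When evaluating $g_{\rm joint}$ at $\tau\in I_{\rm hi}$, switch off the neurons outside $S_1$.

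With high probability this creates $8d\le m$ neurons. Throughout, $d$ is large, and "with high probability" means with probability $1-o(1)$.

### 4.3. Generalization with Different Training Methods

**Claim (Theorem 5 of the source paper).** Under Condition 1 and the original setup:

- **(a)** at high noise, both $g_{\rm joint}$ and $g_{\rm std}$ have error $\Theta(d^{-2c_0})$;
- **(b)** at low noise, $g_{\rm joint}$ has error $O(d^{-2})$ and $g_{\rm std}$ has error $\Theta(d^{-2c_0})$.

The source paper's definition of the error lists $\tau$ as an argument and also averages over it. We therefore treat two readings. The *pointwise* reading bounds $\mathcal L(g;\tau)$ uniformly on each interval. The *averaged* reading bounds $\mathcal L(g;I_{\rm hi})$ and $\mathcal L(g;I_{\rm lo})$.

**Theorem 1 (Obstructions for Every Training Method).** *Assume Condition 1.*

*(i) No network satisfies the pointwise bounds claimed for $g_{\rm joint}$.*

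*(ii) Every measurable denoiser, even one that is given $\tau$, satisfies*

$$\mathcal L(g;I_{\rm lo})\ge d^{-2c_0-\gamma-o(1)},\qquad \gamma=\tfrac12\max\Big\{0,\frac1{2\kappa}-\kappa\Big\}^2 .$$

*Hence (b) fails under both readings whenever $\gamma<2-2c_0$.*

*(iii) Suppose each $w_i$ is a multiple of some $u_j$, while the width, biases and output weights are arbitrary. If $\mathcal L(g;I_{\rm hi})=O(d^{-2c_0})$, then $\mathcal L(g;I_{\rm lo})=\Omega(d^{-2c_0})$.*

**Remark 1.** Taking $\kappa=1$ in (ii) gives a counterexample for every $c_0$. So does any $\kappa$ close enough to $1/\sqrt2$, the threshold in the source paper's Appendix J. Part (iii) holds for all constants. It shows that perfect alignment, the ideal behind the source paper's argument, rules out having (a) and (b) together.

**Theorem 2 (Failure of the Original Training).** *Assume Condition 1, with any constants, and the original setup. Let $B$, $1/\eta$ and $1/\sigma_0$ be polynomially bounded, with $\eta\le d^{-9}d_1^{-2}$ and $\sigma_0^2\le d_1^{-3}$. With high probability, both $g=g_{\rm joint}$ and $g=g_{\rm std}$ satisfy the following.*

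*(i) Under the uncapped rule, $\mathcal L(g;\tau)=C_z\alpha_1^2+o(1)$ for all $\tau\le\tau_{\max}$.*

*(ii) Under the capped rule with $c_0<0.45$, $\mathcal L(g;\tau)\ge C_z\alpha_1^2-o(1)$ for all $\tau\in[\tau_{\max}/2,\tau_{\max}]$.*

*In each case (a) fails under both readings.*

**Remark 2.** Two steps of the original proof help explain the discrepancy. After its equation (179), the factor $(1+\eta/d)^{T_2}$ is treated as polynomial, but it equals $\exp(\Theta(d^{2c_0}\log d))$. In its equations (252)–(255), a bound of order $d^{-2}$ on the gap to the minimum loss becomes a bound on the loss itself.

**Theorem 3 (Corrected Generalization across Noise Regimes).** *Assume Condition 1 and the modified setup, with any $c_0\in(0,1)$ and $B\ge1$. Let $\kappa,\bar\kappa\le1/15$, let $K$ be a large enough constant, and let $\eta\le d^{-C}$ for a large enough constant $C$. With high probability, the following hold uniformly in $\tau$.*

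*(a) For $\tau\in I_{\rm hi}$, both $\mathcal L(g_{\rm joint};\tau)$ and $\mathcal L(g_{\rm std};\tau)$ equal $(1+o(1))C_z\alpha_2^2=\Theta(d^{-2c_0})$.*

*(b) For $\tau\in I_{\rm lo}$,*

$$\mathcal L(g_{\rm joint};\tau)=O(d^{-5}),\qquad \mathcal L(g_{\rm std};\tau)=(1+o(1))C_z\alpha_2^2 .$$

**Remark 3.** These bounds give the claimed rates under both readings. By Theorem 1(ii), some restriction on $\kappa$ is necessary. By Theorem 1(i), a pointwise result needs some dependence on $\tau$, such as the mask. The mask plays no part in the separation (b). We do not claim that fixing the first layer is necessary.

## 5. Conclusion

The generalization theorem of the source paper is false as stated, but its rates hold for a modified protocol by a least-squares argument. The corrected theorem does not describe feature learning from a Gaussian initialization. Its proof shows the value of training on low noise separately, and gives no evidence that the order of the stages matters. It remains open whether training both layers with another bias rule or step size can meet the averaged claim when $\kappa$ is small. Our results do not bear on the source paper's experiments.

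## Overview of Appendix

Appendix A fixes notation, and Appendix B proves four lemmas. Appendices C, D and E prove Theorems 1, 2 and 3. The corrected theorem uses only Lemmas 1 and 4.

## A. Notation and Preliminaries

Write $\xi_j=\langle u_j,\epsilon\rangle$ and $y_j=\langle u_j,x_\tau\rangle=a_jz_j+\tau\xi_j$. Given $\tau$, the $y_j$ are independent. Let $\xi$ be a standard Gaussian, $\Phi$ its distribution function, and $\varphi_s$ the density of $s\xi$. Matrix norms are Frobenius norms. The symbol $\gtrsim$ hides positive constants, and $\tilde O$ hides powers of $\log d$.

We have $\mathbb E\|x^{(k)}\|^2=C_z\alpha_k^2$. Since $c_0<1$ and $d_1\ge2d$, we also have $d\alpha_2\to\infty$ and $\tau_{\min}=o(\tau_1)$. For $k=\lceil\log d\rceil$,

$$\Pr(\text{at least $k$ of the $z_j$ are nonzero})\le(2C_z)^k/k!=d^{-\omega(1)}.\tag{1}$$

**The first layer in the modified setup.** A clean sample equals a given vector $\pm a_ju_j$ with probability $\frac p2(1-p)^{2d-1}\gtrsim1/d$. So all $4d$ such vectors occur among the $m$ samples, except with probability $4d\exp(-\Omega(d^{0.1}))$.

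No other sample has norm $\alpha_2$. Any other sample of norm $\alpha_1$ has $\alpha_1^2/\alpha_2^2\gg\log d$ nonzero coordinates, which (1) excludes with high probability. The hidden layer is then the vector $h\in\mathbb R^{8d}$ with entries

$$\sqrt{\log d}\;\sigma(\pm y_j-\ell a_j/3),\qquad j\le2d,\quad \ell\in\{1,2\}.\tag{2}$$

For every $\tau\le\tau_{\max}$,

$$\mathbb E\|h\|^2\le2\log d\,\sum_j\mathbb Ey_j^2=O(d).\tag{3}$$

## B. Technical Lemmas and Their Proofs

The *$j$-th flip* negates $(z_j,\xi_j)$ and leaves all other randomness unchanged.

**Lemma 1 (Sign Flips).** *Let $\tau$ be fixed, or random and independent of $(x_0,\epsilon)$. Taking the odd part under the $j$-th flip is an orthogonal projection in $L^2$. It fixes $z_j$ and sends $\sum_kG_k(y_k)$ to $f(y_j)$, where $f(y)=\frac12(G_j(y)-G_j(-y))$.*

*Proof.* The flip preserves the joint law, so it acts on $L^2$ as an isometric involution. It negates $z_j$ and $y_j$ and fixes every other $y_k$. ∎

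**Lemma 2 (Polynomial Growth of the Weights).** *Under the hypotheses of Theorem 2, and for any nonnegative biases, with high probability the final weights satisfy $\|V\|^2=\tilde O(d^{1+2c_0})$ and $\|W\|\le\mathrm{poly}(d)$.*

*Proof.* Apply (1), Gaussian norm concentration and a union bound. With high probability, $\|W_0\|^2,\|V_0\|^2\le d_1^{-1/2}$, and all $BT$ examples used satisfy $\|x_0\|^2=O(\log d)$ and $\|x_\tau\|^2\le d_1$.

Nonnegative biases give $\|\sigma(Wx-b)\|\le\|W\|\|x\|$. Hence the total output $g_F$ of any frozen neurons has norm at most $1$ on these examples. So $x'=x_0-g_F$ satisfies $\|x'\|^2\le Q$ for some $Q=O(\log d)$.

Let $r=g(x_\tau)-x_0$, let $\hat{\mathbb E}$ be the batch average at step $t$, and put $\rho_t=\hat{\mathbb E}\|r\|^2$. The gradients in the updated rows satisfy

$$\|\nabla_V\|^2\le d_1\|W_t\|^2\rho_t,\qquad \|\nabla_W\|^2\le d_1\|V_t\|^2\rho_t,$$

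$$\langle V_t,\nabla_V\rangle=\hat{\mathbb E}\langle r+x',r\rangle\ge\tfrac12(\rho_t-Q).$$

Therefore, whenever $\eta d_1\|W_t\|^2\le\frac12$,

$$\|V_{t+1}\|^2\le\|V_t\|^2-\tfrac\eta2\rho_t+\eta Q .$$

Put $S=\eta T$ and $A=1+SQ$. Both are $\tilde O(d^{1+2c_0})=o(d^3)$. If the condition on $W_t$ holds for all $t<n$, summing gives

$$\|V_n\|^2+\tfrac\eta2\sum_{t<n}\rho_t\le A,$$

and likewise at all earlier times. By Cauchy–Schwarz,

$$\|W_n\|\le1+\sqrt{d_1A}\;\eta\sum_{t<n}\sqrt{\rho_t}\le1+A\sqrt{2d_1S}.$$

Thus $\eta d_1\|W_n\|^2=o(\eta d^9d_1^2)=o(1)$, so the condition holds at time $n$ as well. Induction completes the proof. ∎

**Lemma 3 (Small Biases Cannot Denoise).** *Let $\lambda=p\alpha_1^2/\tau$. Every network with nonnegative biases satisfies*

$$\mathcal L(g;\tau)\ge C_z\alpha_1^2-\lambda^2d-2\lambda\sum_ib_i\|v_i\|.$$

*Proof.* Let $P$ project onto the span of $u_1,\dots,u_d$, and put $\zeta=x^{(1)}-\lambda P\epsilon$. The choice of $\lambda$ gives $\mathbb E[\zeta x_\tau^\top]=0$.

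Consider one neuron $(w,b)$. We show that

$$\|\mathbb E[\zeta\,\sigma(\langle w,x_\tau\rangle-b)]\|\le\lambda b.\tag{4}$$

This is trivial if $w=0$, so assume $w\ne0$. Let $\chi(t)$ be $t$ clipped to $[-b,b]$. The odd part of $t\mapsto\sigma(t-b)$ is $\frac12(t-\chi(t))$, and $(\zeta,x_\tau)$ has the same law as $(-\zeta,-x_\tau)$. So the vector in (4) equals $-\frac12\mathbb E[\zeta\,\chi(\langle w,x_\tau\rangle)]$.

The smoothed function $\psi(t)=\mathbb E\chi(t+\tau\|w\|\xi)$ satisfies

$$0\le\psi'(t)=\Pr\big(\big|t+\tau\|w\|\xi\big|<b\big)\le\frac b{\tau\|w\|}.$$

For $j\le d$, Gaussian integration by parts gives

$$\mathbb E[\langle\zeta,u_j\rangle\chi(\langle w,x_\tau\rangle)]=\alpha_1\mathbb E[z_j\psi(\langle w,x_0\rangle)]-\lambda\tau\langle w,u_j\rangle\,\mathbb E\psi'(\langle w,x_0\rangle).$$

Each term is at most $\lambda b|\langle w,u_j\rangle|/\|w\|$ in absolute value. For the first term, pair $z_j=1$ with $z_j=-1$ and use the bound on $\psi'$. Summing squares over $j$ proves (4).

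Finally,

$$\mathcal L(g;\tau)\ge\mathbb E\|Pg-x^{(1)}\|^2=C_z\alpha_1^2-2\mathbb E\langle\zeta,g\rangle+\mathbb E\|Pg-\lambda P\epsilon\|^2-\lambda^2d .$$

Drop the third term and apply (4) to each neuron. ∎

**Lemma 4 (Conditioning).** *Let $h$ be as in (2), with $\tau$ uniform on $I_{\rm lo}$, $I_{\rm hi}$ or $I_{\rm all}$. Then $\mathbb E[hh^\top]\succeq\mu\,\mathrm{Id}$, where $\mu=c\alpha_2^2/d$ for a constant $c>0$ independent of $K$.*

*Proof.* Write $\langle\theta,h\rangle=\sqrt{\log d}\sum_jf_j(y_j)$, where $f_j$ has coefficient vector $\theta_j\in\mathbb R^4$. Independence given $\tau$ yields

$$\mathbb E\langle\theta,h\rangle^2\ge\log d\,\sum_j\mathbb E_\tau\mathrm{Var}(f_j(y_j)\mid\tau).\tag{5}$$

Fix $\tau\le a_j/3$. Then $f_j(y_j)=0$ with probability at least $(1-p)\Pr(|\xi|\le1)\ge\frac12$. By Cauchy–Schwarz, its variance is at least half its second moment.

For $|t|\le\tau$ we have $f_j(a_j+t)=(2\beta+\beta')a_j/3+(\beta+\beta')t$, where $\beta,\beta'$ are two of the entries of $\theta_j$. Hence

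$$\frac1{2\tau}\int_{-\tau}^\tau f_j(a_j+t)^2dt=\frac{(2\beta+\beta')^2a_j^2}9+\frac{(\beta+\beta')^2\tau^2}3\gtrsim\tau^2(\beta^2+\beta'^2).$$

The same holds near $-a_j$ for the other two entries.

On these two intervals the density of $y_j$ is $\gtrsim p/\tau$, from the events $z_j=\pm1$. If also $\tau\ge a_j/6$, it is $\gtrsim1/\tau$, from the event $z_j=0$. Thus

$$\mathrm{Var}(f_j(y_j)\mid\tau)\gtrsim\begin{cases}p\tau^2\|\theta_j\|^2&\text{if }\tau\le a_j/3,\\ a_j^2\|\theta_j\|^2&\text{if }a_j/6\le\tau\le a_j/3.\end{cases}$$

If $j$ is coarse or the interval is $I_{\rm lo}$, the first bound applies throughout. The $j$-th term of (5) is then $\gtrsim(\log d)\,p\tau_1^2\|\theta_j\|^2\gtrsim(\alpha_2^2/d)\|\theta_j\|^2$.

Otherwise the second bound applies with probability $\gtrsim\alpha_2$. The term is then $\gtrsim\alpha_2^3\|\theta_j\|^2\gtrsim(\alpha_2^2/d)\|\theta_j\|^2$. ∎

## C. Obstructions: Proof of Theorem 1

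**Part (i).** A network is Lipschitz, so $\mathcal L(g;\tau)$ is continuous in $\tau$. Letting $\tau\to\tau_1$ from both sides gives $d^{-2c_0}\lesssim\mathcal L(g;\tau_1)\lesssim d^{-2}$. This is impossible because $c_0<1$.

**Part (ii).** Fix $\tau$ and a fine index $j$, and condition on all randomness except $(z_j,\xi_j)$. Then $\langle u_j,g(x_\tau)\rangle=f(y_j)$ for some function $f$.

On the set $E=\{y:p\varphi_\tau(y-\alpha_2)\le\varphi_\tau(y)\}$ we have $(1-p)\varphi_\tau(y)\ge\frac p2\varphi_\tau(y-\alpha_2)$. Keeping only the cases $z_j\in\{0,1\}$ gives

$$\mathbb E(f(y_j)-\alpha_2z_j)^2\ge\frac p2\int_E\big[f^2+(f-\alpha_2)^2\big]\varphi_\tau(y-\alpha_2)\,dy\ge\frac{p\alpha_2^2}4\,\Phi\Big(\frac\tau{\alpha_2}\log\frac1p-\frac{\alpha_2}{2\tau}\Big).$$

For $(1-1/\log d)\tau_1\le\tau\le\tau_1$, the argument of $\Phi$ is $(\kappa-\frac1{2\kappa}+o(1))\sqrt{\log d}$. So the value of $\Phi$ is at least $d^{-\gamma-o(1)}$. These $\tau$ make up at least a fraction $1/\log d$ of $I_{\rm lo}$. Summing over the $d$ fine indices proves the bound.

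**Part (iii).** For each fine $j$, the output $\langle u_j,g(x_\tau)\rangle$ is a sum of functions of single coordinates $y_k$. Lemma 1 gives odd functions $f_j$, independent of $\tau$, such that

$$\mathcal L(g;\tau)\ge\sum_{j>d}\Big[(1-p)\,\mathbb Ef_j(\tau\xi)^2+p\,\mathbb E\big(f_j(\alpha_2+\tau\xi)-\alpha_2\big)^2\Big].\tag{6}$$

Put $s=\tau_{\max}/2$. For $\tau\in[s,2s]$ we have $\varphi_\tau\ge\frac12\varphi_s$. The high-noise hypothesis and the first term of (6) therefore give $\sum_j\mathbb Ef_j(s\xi)^2=O(\alpha_2^2)$.

For $\tau\in[\tau_1/2,\tau_1]$, completing the square gives

$$\sup_y\frac{\varphi_\tau(y-\alpha_2)}{\varphi_s(y)}=\frac s\tau\exp\Big(\frac{\alpha_2^2}{2(s^2-\tau^2)}\Big)=O(1/\alpha_2).$$

Hence $p\sum_j\mathbb Ef_j(\alpha_2+\tau\xi)^2=O(\alpha_2/d)=o(\alpha_2^2)$. Since $(f-\alpha_2)^2\ge\alpha_2^2/2-f^2$, the second term of (6) gives $\mathcal L(g;\tau)\ge(C_z/2-o(1))\alpha_2^2$. This holds on at least half of $I_{\rm lo}$. ∎

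## D. Original Training: Proof of Theorem 2

We work on the event of Lemma 2.

**Uncapped rule.** The smallest final bias satisfies

$$b_{\min}\ge d^{-O(1)}(1+\eta/d)^{T_2}=d^{\omega(1)}.$$

The inequality $\sigma(t-b)\le t^2/(4b)$ gives

$$\|g(x)\|\le\frac{\|V\|\|W\|^2\|x\|^2}{4b_{\min}}=d^{-\omega(1)}\|x\|^2 .$$

Since $\mathbb E\|x_\tau\|^4\le\mathrm{poly}(d)$, we get $\mathcal L(g;\tau)=\mathbb E\|x_0\|^2+o(1)=C_z\alpha_1^2+o(1)$.

**Capped rule.** For $\tau\ge\tau_{\max}/2$ we have $\lambda=\tilde O(1/d)$ in Lemma 3. Also,

$$\sum_ib_i\|v_i\|\le\tilde O(d^{-1/2})\sqrt m\,\|V\|=\tilde O(d^{0.55+c_0}).$$

Lemma 3 now gives $\mathcal L(g;\tau)\ge C_z\alpha_1^2-\tilde O(d^{-1})-\tilde O(d^{c_0-0.45})$. ∎

## E. Convergence and Generalization: Proof of Theorem 3

Condition on the hidden layer being (2). Each training stage is then SGD for a least-squares problem in $V$.

**Step 1: SGD reaches the least-squares solution.** Consider one stage, restricted to its active neurons. In Stage I the other neurons have zero output weights. Let $H=\mathbb E[hh^\top]$, let $V_*$ be the minimizer, and put $\Delta_t=V_t-V_*$. By Lemma 4, $H\succeq\mu\,\mathrm{Id}$ with $\mu\gtrsim d^{-3}$. Since $V_*^\top h$ is an $L^2$ projection of $x_0$,

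$$\|V_*\|^2\le\mathbb E\|x_0\|^2/\mu=O(d^3).$$

Given $V_t$, the stochastic gradient has mean $H\Delta_t$. Its second moment is at most $D(1+\|\Delta_t\|^2)$ for some $D=\mathrm{poly}(d)\ge1$, because $h$ and $x_0$ have polynomially bounded fourth moments. So

$$\mathbb E\|\Delta_{t+1}\|^2\le(1-2\eta\mu+\eta^2D)\,\mathbb E\|\Delta_t\|^2+\eta^2D .$$

For $\eta\le\mu/D$, this yields

$$\mathbb E\|\Delta_t\|^2\le e^{-\eta\mu t}\,\mathbb E\|\Delta_0\|^2+\eta D/\mu .$$

In particular, Stage I ends with $\mathbb E\|V\|^2=O(d^3)$. Stage II and standard training therefore both start with $\mathbb E\|\Delta_0\|^2=O(d^3)$. Both last at least $T_2$ steps, and $\eta\mu T_2\gtrsim K\log d$. For large $K$ and $C$, both end with $\mathbb E\|\Delta\|^2\le d^{-8}$.

Let $V_{\rm lo}$ and $V_{\rm all}$ be the minimizers for $I_{\rm lo}$ and $I_{\rm all}$. By Markov's inequality, with high probability

$$\|V_{\rm joint}-V_{\rm lo}\|\le d^{-3},\qquad\|V_{\rm std}-V_{\rm all}\|\le d^{-3}.\tag{7}$$

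**Step 2: Ramps denoise almost exactly.** Let $r_a$ be the odd function given for $y\ge0$ by

$$r_a(y)=3\sigma(y-a/3)-3\sigma(y-2a/3).$$

Then $|r_a|\le a$, and $r_a(az+t)=az$ whenever $z\in\{0,\pm1\}$ and $|t|\le a/3$. For $\tau\le a_j/(15\sqrt{\log d})$, the Gaussian tail bound gives

$$\mathbb E(r_{a_j}(y_j)-a_jz_j)^2\le8a_j^2e^{-a_j^2/(18\tau^2)}=O(d^{-12}).$$

Let $U$ be the output weights with $U^\top h=\sum_jr_{a_j}(y_j)u_j$. Let $U_1$ be $U$ with the rows outside $S_1$ set to zero. Then

$$\begin{aligned}\mathbb E\|U^\top h-x_0\|^2&=O(d^{-11})&&\text{for }\tau\le\tau_1,\\ \mathbb E\|U_1^\top h-x^{(1)}\|^2&=O(d^{-11})&&\text{for }\tau\le\tau_{\max}.\end{aligned}\tag{8}$$

**Step 3: Joint scheduling.** With $\tau\sim\mathrm{Unif}(I_{\rm lo})$, the vector $(V_{\rm lo}-U)^\top h$ is the $L^2$ projection of $x_0-U^\top h$ onto the span of the features. Lemma 4 and (8) give

$$\|V_{\rm lo}-U\|^2=O(d^{-11}/\mu)=O(d^{-8}).$$

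By (7), $\|V_{\rm joint}-U\|=O(d^{-3})$. Then (3) and (8) give $\mathcal L(g_{\rm joint};\tau)=O(d^{-5})$ for every $\tau\in I_{\rm lo}$.

For $\tau\in I_{\rm hi}$, the masked weights are within $O(d^{-3})$ of $U_1$. So the output is within $O(d^{-5/2})=o(\alpha_2)$ of $x^{(1)}$ in $L^2$. Its error is therefore $(1+o(1))\mathbb E\|x^{(2)}\|^2=(1+o(1))C_z\alpha_2^2$.

**Step 4: Standard training.** Let $\tau\sim\mathrm{Unif}(I_{\rm all})$. Write $V_{\rm all}=V'+V''$, where $V'$ and $V''$ are the least-squares fits to $x^{(1)}$ and $x^{(2)}$. As in Step 3, $\|V'-U_1\|^2=O(d^{-8})$. Also

$$V''^\top h=\alpha_2\sum_{j>d}F_ju_j,$$

where $F_j$ is the projection of $z_j$ onto the span of the features. We show that $F_j$ is of order $p$.

The $j$-th flip preserves this span, so it commutes with the projection. Hence $F_j$ is odd under the flip, and Lemma 1 gives $F_j=f(y_j)$ with $f$ odd. By (2), $f$ is continuous, vanishes on $[0,\alpha_2/3]$, and is affine on $[\alpha_2/3,2\alpha_2/3]$. Beyond that interval it equals $\beta_0+\beta_1y/\tau_{\max}$ for some $\beta_0,\beta_1$. With $M=|\beta_0|+|\beta_1|$, it follows that

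$$|f(y)|\le M(1+|y|/\tau_{\max})\quad\text{for all }y.\tag{9}$$

The density of $y_j/\tau_{\max}$ is bounded below by a constant on $[1,2]$, from the event that $z_j=0$ and $\tau\ge\tau_{\max}/2$. This fact, the projection identity and (9) give

$$M^2\lesssim\mathbb EF_j^2=\mathbb E[z_jF_j]=p\,\mathbb Ef(\alpha_2+\tau\xi)\le3pM .$$

So $M=O(p)$. By (9), at every fixed $\tau\le\tau_{\max}$,

$$\mathbb E\|V''^\top h\|^2=O(\alpha_2^2dp^2)=O(\alpha_2^2/d).$$

Together with (3), (7) and (8), this puts $g_{\rm std}(x_\tau)$ within $o(\alpha_2)$ of $x^{(1)}$ in $L^2$, uniformly in $\tau$. Therefore $\mathcal L(g_{\rm std};\tau)=(1+o(1))C_z\alpha_2^2$ on all of $I_{\rm all}$. ∎
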